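# Least Favorable Distributions for Wasserstein Uncertainty Sets by Randomized Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, duality-free proof of the main theorem of Gao, Xie, Xie and Xu on robust hypothesis testing. The theorem states that the least favorable distributions in two Wasserstein balls around empirical distributions can be computed by a finite-dimensional convex program. Our proof rounds an observation at random to a sample point, using the same rule under both hypotheses. By the triangle inequality neither transport cost increases, and by Jensen's inequality the optimal risk does not decrease. The argument covers every generating function, norm and observation space in the original statement. The same rounding weights, together with finite-dimensional Lagrange multipliers, also prove the accompanying minimax identity.

## 1 Introduction

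A robust test has to decide between two families of distributions. The classical way to design one, going back to Huber [8], is to find a pair of *least favorable distributions* (LFDs): one member of each family, chosen so that the two are hardest to tell apart.

Gao, Xie, Xie and Xu [6] take the families to be Wasserstein balls around two empirical distributions. Their main result [6, Theorem 3] reduces the search for LFDs to a convex program on the pooled sample. Their proof dualizes the infinite-dimensional problem, moves probability mass inside the dual, and then dualizes back.

In this paper, we prove the theorem by turning any feasible pair directly into a feasible pair on the sample that is at least as hard to test. This simplifies the argument in three respects:

- It uses *no duality*. Kantorovich potentials, Lagrange multipliers and exchanges of supremum and infimum all disappear.
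- It needs *no formula for the optimal detector*, and hence no theorem on interchanging infimum and integral.
- It is *explicit*. The new pair is given by a formula that does not depend on the loss.

The reduction presents two difficulties: (i) both distributions should be moved by the same rule, or they may become easier to distinguish; (ii) this rule must respect two separate transport budgets. A coin toss with inverse-distance weights resolves both. Section 2 fixes the setting and reviews earlier proofs. Section 3 defines the risk and states the minimax identity (Proposition 1). Section 4 states the reformulation (Theorem 1) and the inequality behind it (Lemma 1). Section 5 gives examples that mark the limits of the result. Complete proofs are in Appendix A, and they use no result of [6].

## 2 Problem Set-up and Related Work

Let $\Omega\subset\mathbb R^d$ carry its Borel $\sigma$-algebra, let $\mathscr P(\Omega)$ be its set of probability measures, and fix any norm $\|\cdot\|$. We are given $n=n_1+n_2$ sample points $\omega^1,\dots,\omega^n\in\Omega$, not necessarily distinct, which form the set $\widehat\Omega$. The indices $I_1=\{1,\dots,n_1\}$ belong to the first hypothesis and $I_2=\{n_1+1,\dots,n\}$ to the second. For radii $\theta_1,\theta_2>0$, hypothesis $H_k$ asserts that the law of the observation lies in

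$$
\mathcal P_k=\{P\in\mathscr P(\Omega):\mathcal W(P,Q_k)\le\theta_k\},\qquad Q_k=\frac1{n_k}\sum_{l\in I_k}\delta_{\omega^l}. \tag{1}
$$

Here $\mathcal W(P,Q)$ is the minimum of $\mathbb E\|\omega-\omega'\|$ over all couplings of $P$ and $Q$.

We describe a coupling of $P$ and $Q_k$ by the conditional probability $a^l(\omega)$ that the mass at $\omega$ came from sample $l$. Thus every $P\in\mathcal P_k$ admits measurable functions $a^l\ge0$, $l\in I_k$, such that

$$
\sum_{l\in I_k}a^l=1\ \text{ on all of }\Omega,\qquad \int a^l\,dP=\frac1{n_k},\qquad \sum_{l\in I_k}\int\|\omega^l-\omega\|\,a^l(\omega)\,P(d\omega)\le\theta_k. \tag{2}
$$

Explicitly, let $\pi^l$ be the part of $P$ that an optimal coupling matches with $\omega^l$, shared equally among coincident samples in $I_k$. Take $a^l=d\pi^l/dP$, and reset these densities to $1/n_k$ on the $P$-null set where they fail to sum to one.

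### 2.1 Related Work

The proof in [6] has three stages. Lagrangian relaxation and Kantorovich duality first replace the budgets by penalties. Mass is then sent to sample points by a deterministic map that depends on the multipliers. Finally, finite-dimensional strong duality restores the budgets. The geometric observation there is that a nonnegative weighted sum of the distances to two points is minimized at one of them. Our Lemma 1 is a form of that observation without multipliers.

Xie, Gao and Xie [15] obtain the reduction for total variation and extend the optimal randomized test from the sample to the whole space. Xie [14] follows the duality route for change detection, and Das and Ganguly [3] invoke the duality lemmas of [15]. The multi-class model of Zhu et al. [16] restricts the distributions to the sample by definition. Schmitzer and Wirth [11] study related penalized problems, also through convex duality. We know of no earlier proof of the reduction that avoids duality.

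Our tools are classical. That a common randomization cannot improve a statistical experiment is the easy direction of Blackwell's comparison theorem [1]. Joining two couplings by conditional independence is the gluing construction of optimal transport [13]. Inverse-distance weights appear in Shepard's interpolation [17] and, on a line, in stochastic rounding [2]. Closest in method, Shekhar and Agrawal [12] combine stochastic rounding with data processing to discretize divergence minimization under a mean constraint. They round to successively finer grids and pass to a limit. We build the rounding rule from the two transport plans, which makes a single step exact.

## 3 Optimal Detector

A *detector* is a measurable function $\phi:\Omega\to\mathbb R$; it selects $H_1$ where $\phi\ge0$ and $H_2$ elsewhere. As in [6], its errors are measured by a convex loss.

**Definition 1** (Generating function). We call $\ell:\mathbb R\to[0,\infty]$ a *generating function* if it is convex and nondecreasing, $\ell(0)=1$, and $\ell(t)\to0$ as $t\to-\infty$.

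Write $\ell_1(t)=\ell(-t)$ and $\ell_2(t)=\ell(t)$, and adopt the convention $0\cdot\infty=0$. The robust detection problem is

$$
\inf_\phi\ \sup_{P_1\in\mathcal P_1,\,P_2\in\mathcal P_2}\Phi(\phi;P_1,P_2),\qquad \Phi(\phi;P_1,P_2):=\sum_{k=1}^2\mathbb E_{P_k}[\ell_k(\phi(\omega))]. \tag{3}
$$

The auxiliary function of [6] is $\psi(p)=\inf_t[p\ell(t)+(1-p)\ell(-t)]$. We use its homogeneous form

$$
h(x,y):=\inf_{t\in\mathbb R}\,[x\ell_1(t)+y\ell_2(t)]=(x+y)\,\psi\Big(\frac{x}{x+y}\Big),\qquad x,y\ge0, \tag{4}
$$

with $h(0,0)=0$. From its definition, $h$ is superadditive and positively homogeneous, hence concave, and $0\le h(x,y)\le x+y$.

Let $f_k=dP_k/d(P_1+P_2)$. Integrating $h(f_1,f_2)\le f_1\ell_1(\phi)+f_2\ell_2(\phi)$ gives

$$
\Psi(P_1,P_2):=\int_\Omega\psi(f_1)\,d(P_1+P_2)\ \le\ \inf_\phi\Phi(\phi;P_1,P_2)=:R(P_1,P_2). \tag{5}
$$

The LFD problem [6, Eq. (5)] has two forms,

$$
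\sup_{P_1\in\mathcal P_1,\,P_2\in\mathcal P_2}R(P_1,P_2)\qquad\text{and}\qquad\sup_{P_1\in\mathcal P_1,\,P_2\in\mathcal P_2}\Psi(P_1,P_2). \tag{6}
$$

We treat both at once, using only inequality (5). The following identity, which is [6, Proposition 1], links them to (3). It plays no part in the proof of the main theorem.

**Proposition 1** (Minimax identity). *The optimal value of (3) equals $\sup_{P_1\in\mathcal P_1,P_2\in\mathcal P_2}R(P_1,P_2)$.*

## 4 Tractable Reformulation

We now state the main theorem, which is [6, Theorem 3].

**Theorem 1** (Finite-dimensional reformulation). *Both problems in (6) are equivalent to the convex program*

$$
\begin{aligned}
\sup_{\substack{p_1,p_2\in\mathbb R_+^n\\ \gamma_1,\gamma_2\in\mathbb R_+^{n\times n}}}\quad & F(p):=\sum_{m=1}^n h(p_1^m,p_2^m)\\
\text{subject to}\quad & \sum_{l,m}\gamma_k^{lm}\|\omega^l-\omega^m\|\le\theta_k, && k=1,2,\\
& \sum_m\gamma_k^{lm}=\frac{\mathbf 1\{l\in I_k\}}{n_k}, && 1\le l\le n,\ k=1,2,\\
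& \sum_l\gamma_k^{lm}=p_k^m, && 1\le m\le n,\ k=1,2.
\end{aligned} \tag{7}
$$

*More precisely:*

*(a) For every $(P_1,P_2)\in\mathcal P_1\times\mathcal P_2$ there is a feasible $(p,\gamma)$ with $\Psi(P_1,P_2)\le R(P_1,P_2)\le F(p)$.*

*(b) For every feasible $(p,\gamma)$, the distributions $P_k=\sum_m p_k^m\delta_{\omega^m}$ lie in $\mathcal P_k$ and satisfy $F(p)\le\Psi(P_1,P_2)\le R(P_1,P_2)$.*

*Hence the three optimal values agree, and an optimizer of any one problem yields optimizers of the others. If $\ell$ is real-valued, the optimum is attained, so there are LFDs supported on $\widehat\Omega$.*

**Remark 1.** The exponential, logistic, squared hinge and hinge losses used in [6] are real-valued. If $\ell$ takes the value $\infty$, the equivalence still holds, but the optimum need not be attained (Section 5).

The only geometric fact we need is the following.

**Lemma 1** (Two-point rounding). *For $\omega,x_1,x_2\in\Omega$, let $r_k=\|x_k-\omega\|$ and*

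$$
w_1=\frac{r_2}{r_1+r_2},\qquad w_2=\frac{r_1}{r_1+r_2},
$$

*with $w_1=w_2=1/2$ if $r_1=r_2=0$. Then*

$$
w_1\|x_k-x_1\|+w_2\|x_k-x_2\|\le\|x_k-\omega\|,\qquad k=1,2. \tag{8}
$$

**Intuition on the rounding.** Given an observation $\omega$, ask each of the two transport plans where the mass at $\omega$ came from. This produces one point $x_k$ from each sample. Replace $\omega$ by $x_k$ with probability $w_k$. By (8), the new point is on average no farther than $\omega$ from $x_1$, and also no farther from $x_2$. So the budget is respected whichever hypothesis is true. The rule never needs to know the true hypothesis, so it cannot make testing easier.

**Why duality is unnecessary.** The deterministic map in [6] controls one weighted sum of the two transport costs, and duality is needed to get from that sum back to the two constraints. Inequality (8) controls each cost separately, so the rounded pair is already feasible.

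## 5 Examples

The following examples can be checked by hand. None is needed for the proofs.

**The rounding must be random.** Let $\Omega=\mathbb R$, $Q_1=\delta_0$, $Q_2=\delta_2$ and $\theta_1=\theta_2=1$. Take the hinge loss $\ell(t)=(1+t)_+$, for which $h(x,y)=2\min(x,y)$. The pair $P_1=P_2=\delta_1$ has the largest possible value, $2$. Sending the point $1$ to either sample point violates one of the budgets. Our rule sends both distributions to $(\delta_0+\delta_2)/2$, which meets both budgets.

**The order of the metric matters.** Keep these data but use Wasserstein balls of order two. Both balls still contain $\delta_1$, so the value is $2$. Feasible distributions on $\{0,2\}$ have $P_1\{2\}\le1/4$ and $P_2\{0\}\le1/4$, so their value is at most $1$.

**There is no such rounding for three hypotheses.** In $\mathbb R^3$ with the norm $\|\cdot\|_1$, the unit Wasserstein balls around $\delta_{e_1},\delta_{e_2},\delta_{e_3}$ all contain $\delta_0$. A common member supported on $\{e_1,e_2,e_3\}$ would need mass at least $1/2$ at each of the three points.

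**An infinite loss can prevent attainment.** Let $\ell(t)=(1+t)_+$ for $t\le1/2$ and $\ell(t)=\infty$ otherwise. Then $h(x,y)=(x+y)/2+\min(x,y)$ if $xy>0$, and $h(x,y)=0$ if $xy=0$. Take $Q_1=(\delta_{-1}+\delta_0)/2$, $Q_2=\delta_1$ and $\theta_1=\theta_2=1/10$. For a feasible pair on $\{-1,0,1\}$ with $\eta=P_2\{-1\}$, the budgets force

$$
P_1\{-1\}\ge\tfrac25,\qquad P_1\{1\}\le\tfrac1{10},\qquad P_2\{0\}\le\tfrac1{10}-2\eta .
$$

The objective is therefore at most $6/5-\eta$ if $\eta>0$, and at most $1$ if $\eta=0$. For $0<\eta<1/20$, the vectors $p_1=(\frac12,\frac25,\frac1{10})$ and $p_2=(\eta,\frac1{10}-2\eta,\frac9{10}+\eta)$ achieve $6/5-\eta$. So the supremum $6/5$ is not attained.

## 6 Conclusion

The finite-dimensional reformulation of Wasserstein robust testing follows from one randomized rounding, analyzed by the triangle inequality and Jensen's inequality. The proof uses neither the linear structure of $\mathbb R^d$ nor the equality of the sample weights. It therefore applies equally to any two finitely supported nominal distributions on a Polish metric space.

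## References

[1] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272, 1953.

[2] M. Croci, M. Fasi, N. J. Higham, T. Mary and M. Mikaitis. Stochastic rounding: implementation, error analysis and applications. *Royal Society Open Science*, 9, 2022.

[3] S. Das and S. Ganguly. OT-DETECT: Optimal transport-driven attack detection in cyber-physical systems. arXiv:2603.16588, 2026.

[4] P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations. arXiv:1505.05116, 2015.

[5] R. Gao and A. J. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. arXiv:1604.02199, 2016.

[6] R. Gao, L. Xie, Y. Xie and H. Xu. Robust hypothesis testing using Wasserstein uncertainty sets. *Advances in Neural Information Processing Systems*, 31:7902–7912, 2018.

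[7] D. G. Luenberger. *Optimization by Vector Space Methods*. Wiley, 1969.

[8] P. J. Huber. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 36:1753–1758, 1965.

[9] E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

[10] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[11] B. Schmitzer and B. Wirth. A framework for Wasserstein-1-type metrics. arXiv:1701.01945, 2017.

[12] S. Shekhar and S. Agrawal. Dual representation of minimum divergence under integral constraints. arXiv:2603.21027, 2026.

[13] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[14] L. Xie. Minimax robust quickest change detection using Wasserstein ambiguity sets. arXiv:2204.13034, 2022.

[15] L. Xie, R. Gao and Y. Xie. Robust hypothesis testing with Wasserstein uncertainty sets. arXiv:2105.14348, 2021.

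[16] S. Zhu, L. Xie, M. Zhang, R. Gao and Y. Xie. Distributionally robust weighted $k$-nearest neighbors. arXiv:2006.04004, 2020.

[17] D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. *Proceedings of the 23rd ACM National Conference*, 517–524, 1968.

## A Proofs

*Proof of Lemma 1.* If $r_1=r_2=0$, the three points coincide. Otherwise the left side of (8) equals $r_k\|x_1-x_2\|/(r_1+r_2)$, which is at most $r_k$ by the triangle inequality. □

*Proof of Theorem 1.*

*Step 1: the rounding.* Fix $P_k\in\mathcal P_k$ and functions $(a^l)_{l\in I_k}$ as in (2), for $k=1,2$. Given $\omega\in\Omega$, draw independent indices $L_1\in I_1$ and $L_2\in I_2$, where $L_k=l$ with probability $a^l(\omega)$. Then set $M=L_1$ with probability $w_1$ and $M=L_2$ with probability $w_2$, using the weights of Lemma 1 for $(\omega,\omega^{L_1},\omega^{L_2})$.

Write $\mathbb P_k$ and $\mathbb E_k$ for probability and expectation when this rule is applied to $\omega\sim P_k$. Define

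$$
\gamma_k^{lm}=\mathbb P_k(L_k=l,\ M=m),\qquad p_k^m=\mathbb P_k(M=m).
$$

The equality constraints of (7) hold because $\mathbb P_k(L_k=l)=\int a^l\,dP_k=1/n_k$ for $l\in I_k$. Applying (8) conditionally on $(\omega,L_1,L_2)$, and then (2), gives

$$
\sum_{l,m}\gamma_k^{lm}\|\omega^l-\omega^m\|=\mathbb E_k\|\omega^{L_k}-\omega^M\|\le\mathbb E_k\|\omega^{L_k}-\omega\|\le\theta_k .
$$

So $(p,\gamma)$ is feasible.

*Step 2: the risk.* For $t\in\mathbb R^n$, let $\phi(\omega)$ be the expected value of $t_M$ when the rule is applied to $\omega$. This is a finite sum of measurable functions, and it does not depend on $k$. By Jensen's inequality,

$$
R(P_1,P_2)\le\sum_{k=1}^2\mathbb E_k[\ell_k(\phi(\omega))]\le\sum_{k=1}^2\mathbb E_k[\ell_k(t_M)]=\sum_{m=1}^n\big[p_1^m\ell_1(t_m)+p_2^m\ell_2(t_m)\big].
$$

Taking the infimum over each $t_m$ gives $R(P_1,P_2)\le F(p)$. With (5), this proves (a).

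*Step 3: the converse.* If $(p,\gamma)$ is feasible, then $\gamma_k$ couples $Q_k$ with $P_k=\sum_m p_k^m\delta_{\omega^m}$ at cost at most $\theta_k$, so $P_k\in\mathcal P_k$. Grouping coincident sample points and using superadditivity of $h$,

$$
F(p)\le\sum_{z\in\widehat\Omega}h(P_1\{z\},P_2\{z\})=\Psi(P_1,P_2).
$$

With (5), this proves (b).

Finally, (7) maximizes a concave function over a nonempty compact polytope. If $\ell$ is real-valued, then $h$ is an infimum of continuous functions. In that case $F$ is upper semicontinuous and attains its supremum. □

*Proof of Proposition 1.* Let $v$ be the value of (7). By Theorem 1 and the inequality $\sup\inf\le\inf\sup$, it suffices to show that the value of (3) is at most $v$.

Let $D=\{t:\ell_1(t)+\ell_2(t)<\infty\}$, an interval containing $0$. Consider the finite-dimensional convex program

$$
\begin{aligned}
v':=\inf_{t\in D^n,\ u\in\mathbb R^n,\ \lambda\in\mathbb R_+^2}\quad&\sum_{k=1}^2\Big(\lambda_k\theta_k+\frac1{n_k}\sum_{l\in I_k}u_l\Big)\\
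\text{subject to}\quad&\ell_k(t_m)\le u_l+\lambda_k\|\omega^l-\omega^m\|,\qquad k=1,2,\ l\in I_k,\ 1\le m\le n.
\end{aligned} \tag{9}
$$

It is modeled on the usual dual in Wasserstein robust optimization [4, 5]. We show that the value of (3) is at most $v'$, and that $v'\le v$. The plan of solving on the sample and then extending follows [15], and the lower envelopes below are those of McShane [9].

*Step 1: a detector on all of $\Omega$.* Let $(t,u,\lambda)$ be feasible in (9). For $\omega\in\Omega$, let $i_k$ be the smallest index minimizing $u_l+\lambda_k\|\omega^l-\omega\|$ over $l\in I_k$. With the weights of Lemma 1 for $(\omega,\omega^{i_1},\omega^{i_2})$, define the measurable function

$$
\phi(\omega)=w_1t_{i_1}+w_2t_{i_2}.
$$

Convexity, the constraints of (9), inequality (8) and the choice of $i_k$ give, in turn, for every $l\in I_k$,

$$
\begin{aligned}
\ell_k(\phi(\omega))&\le\sum_{j=1}^2w_j\ell_k(t_{i_j})\le u_{i_k}+\lambda_k\sum_{j=1}^2w_j\|\omega^{i_k}-\omega^{i_j}\|\\
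&\le u_{i_k}+\lambda_k\|\omega^{i_k}-\omega\|\le u_l+\lambda_k\|\omega^l-\omega\|.
\end{aligned}
$$

For any $P_k\in\mathcal P_k$, multiply by $a^l(\omega)$ from (2), integrate against $P_k$, and sum over $l\in I_k$ and $k$. This bounds $\Phi(\phi;P_1,P_2)$ by the objective of (9). Hence the value of (3) is at most $v'$.

*Step 2: $v'\le v$.* We use the Lagrange multiplier theorem ([7, §8.3]; see also [10, §28]). It states that if $f,g_1,\dots,g_s$ are real-valued convex functions on a convex set $C$, some point of $C$ has all $g_j<0$, and $\inf\{f(x):x\in C,\ g_j(x)\le0\ \forall j\}$ is finite, then this infimum equals $\inf_C(f+\sum_j\gamma_jg_j)$ for some $\gamma\ge0$.

Program (9) is strictly feasible for large $u$. Its value is nonnegative, since the constraint with $m=l$ forces $u_l\ge0$. So the theorem supplies multipliers $\gamma_k^{lm}\ge0$ for $l\in I_k$. Put $\gamma_k^{lm}=0$ for $l\notin I_k$, and $p_k^m=\sum_l\gamma_k^{lm}$. Then $v'$ is the infimum over $D^n\times\mathbb R^n\times\mathbb R_+^2$ of

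$$
\sum_k\lambda_k\Big(\theta_k-\sum_{l,m}\gamma_k^{lm}\|\omega^l-\omega^m\|\Big)+\sum_k\sum_{l\in I_k}u_l\Big(\frac1{n_k}-\sum_m\gamma_k^{lm}\Big)+\sum_{k,m}p_k^m\ell_k(t_m).
$$

Because $v'$ is finite, each $u_l$ has coefficient zero and each $\lambda_k$ has a nonnegative coefficient. Thus $(p,\gamma)$ is feasible in (7), and

$$
v'=\sum_{m=1}^n\inf_{t\in D}\big[p_1^m\ell_1(t)+p_2^m\ell_2(t)\big].
$$

If $\ell$ is real-valued, then $D=\mathbb R$ and $v'=F(p)\le v$.

In general, since $\theta_1,\theta_2>0$, spreading a small fraction of each sample's mass over all $n$ indices gives a feasible point $(\bar p,\bar\gamma)$ of (7) with every $\bar p_k^m>0$. For $0<\eta<1$, the vector $q=(1-\eta)p+\eta\bar p$ also belongs to a feasible point and has positive entries. Only $t\in D$ can then contribute to the infimum defining $h(q_1^m,q_2^m)$. Since $q\ge(1-\eta)p$ and $\ell\ge0$, we obtain $v\ge F(q)\ge(1-\eta)v'$. Letting $\eta\to0$ gives $v'\le v$. □
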